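# A transfer principle from nonexpansive to pseudo-contractive mappings for variational inequality and fixed point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for nonexpansive mappings are usually extended to pseudo-contractive mappings one algorithm at a time. We show that in Hilbert space this can be done for all deterministic algorithms at once. Let $T$ be a Lipschitz pseudo-contractive self-mapping of a closed convex set. An explicit procedure with memory answers any sequence of calls so that all answers are exact values of one nonexpansive mapping. The $n$th call costs at most $4\log_2 n+6$ evaluations of $T$ and as many projections. The mapping depends on the calls, but it has the fixed points of $T$ and, up to factors depending on the Lipschitz constant, the residual of $T$. If $T$ is only continuous and bounded on bounded sets, finitely many evaluations per call still give a nonexpansive mapping with the same fixed points. For Lipschitz $T$ and finite schemes with prescribed coefficients, the logarithm can be avoided: any one dimension-free quadratic estimate for nonexpansive mappings is retained with four evaluations per call, or with two if the residual is measured at an auxiliary point. The results hold more generally for monotone variational inequalities.

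*Keywords:* variational inequality problem, fixed point problem, pseudo-contractive mapping, extra-gradient method, resolvent, performance estimation.

*2020 MSC:* 47J25, 47H09, 47H05, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone. We write $VI(C,A)$ for the set of $z\in C$ such that

$$\langle Az,x-z\rangle\ge 0,\qquad \forall x\in C. \tag{1.1}$$

The fixed point problem for a pseudo-contractive mapping $T:C\to C$ is the case $A=I-T$. For Lipschitz data, the classical explicit methods are the extra-gradient method of Korpelevich [10] and the iteration of Ishikawa [9].

To find a solution of (1.1) that is also fixed by a nonexpansive mapping $S$, Yao, Liou and Yang [20] used, for inverse strongly monotone $A$, the scheme

$$\begin{cases} y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C\big((1-\alpha_n)(y_n-\lambda_nAy_n)\big),\\ x_{n+1}=\beta x_n+(1-\beta)Sz_n.\end{cases} \tag{1.2}$$

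Zhang and Chen [25] passed from $S$ to a Lipschitz pseudo-contractive mapping $T$. They replaced the last line by the Ishikawa step

$$x_{n+1}=(1-\beta_n)z_n+\beta_nT\big((1-\gamma_n)z_n+\gamma_nTz_n\big) \tag{1.3}$$

and carried out the convergence analysis anew. Many other algorithms have been extended in the same way.

A new analysis is needed because such steps control only the distance to solutions. Gorbunov, Loizou and Gidel [7] showed that the extra-gradient mapping can increase the distance between two points, whatever the step size. Proofs that compare two iterates therefore do not carry over. The resolvent is nonexpansive, but it is implicit. Its approximation requires an error analysis adapted to the outer algorithm, as in [15, 17].

Halpern's iteration shows how much work this can take. Its residual is $O(1/n)$ for nonexpansive mappings [12]. Diakonikolas [4] extended this rate to Lipschitz monotone operators by inexact resolvents, at a logarithmic cost. The logarithm was removed by specially designed methods of Yoon and Ryu [23] and Lee and Kim [11], and constraints were treated in [3]. Another optimal fixed point scheme received its own extra-gradient counterpart in [22]. The paper [24] proves that the trajectories of several such methods approach those of anchored proximal methods.

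In this paper we ask whether one mechanism performs such extensions for every algorithm. It does, provided that it may remember earlier calls.

* Theorem 1 answers arbitrary calls by exact values of a single firmly nonexpansive mapping whose fixed point set is $VI(C,A)$. For Lipschitz $A$ the $n$th call costs $O(\log n)$ evaluations, whatever the algorithm and the desired accuracy. Theorems on deterministic algorithms for nonexpansive mappings then apply with no error terms.
* Theorem 2 replaces the Lipschitz assumption by continuity and boundedness on bounded sets. Each call then costs finitely many evaluations.
* Theorem 3 treats Lipschitz $A$ and finite schemes with prescribed coefficients. It retains any one dimension-free quadratic estimate, with unchanged constants, at a cost of two or four evaluations per call. Applied to Halpern's iteration, it produces the method of [11].

We know of no earlier transfer result of this generality. The basic step is that of Tseng [18], viewed as a relative-error resolvent as in [13, 17]. Lemma 3 adapts an idea from nearest neighbor search [8], Lemma 4 is Kron reduction [5], and Lemma 5 is a form of the duality used in performance estimation [6, 16]. We do not know whether the logarithm in Theorem 1 is necessary.

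## 2. Preliminaries

**Definition 1.** A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$ in its domain. A mapping $T$ is *pseudo-contractive* if $I-T$ is monotone. A mapping $S$ is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$ for all $x,y$. In that case $I-S$ is firmly nonexpansive too.

Throughout, $A:C\to H$ is monotone and continuous, $N_C$ is the normal cone, $\lambda>0$, and

$$B=A+N_C,\qquad J=(I+\lambda B)^{-1}.$$

**Proposition 1** ([14, 2]). *The operator $B$ is maximal monotone. The mappings $J$ and $I-J$ are nonexpansive on $H$, and $Fix(J)=B^{-1}0=VI(C,A)$. Moreover $Jx=P_C(x-\lambda AJx)$, and*

$$u\in\lambda By\iff u=(I-J)(y+u). \tag{2.1}$$

If $A=I-T$ with $T:C\to C$, then $P_C(y-Ay)=Ty$. Hence $VI(C,A)=Fix(T)$, and $u\in By$ implies $\|y-Ty\|\le\|u\|$.

We access $A$ and $C$ through one step. For $p,w\in H$, define $\Theta(p,w)=(y,u)$ by

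$$y=P_C(p+w-\lambda AP_Cp),\qquad u=p+w-y+\lambda(Ay-AP_Cp). \tag{2.2}$$

This costs two evaluations of $A$ and two projections.

**Lemma 1.** *The pair (2.2) satisfies $u\in\lambda By$. If $A$ is $L$-Lipschitz, then*

$$\|(u-w)-(p-y)\|\le\lambda L\|p-y\|. \tag{2.3}$$

*If also $\lambda L<1$, then*

$$\|(u-w)-(p-y)\|\le\frac{\lambda L}{1-\lambda L}\|u-w\|. \tag{2.4}$$

*Proof.* We have $u-\lambda Ay=(p+w-\lambda AP_Cp)-y\in N_Cy$. The left side of (2.3) is $\lambda\|Ay-AP_Cp\|$, and $\|y-P_Cp\|\le\|y-p\|$. The triangle inequality turns (2.3) into (2.4). □

The next lemma describes a family of perturbations of $J$ that remain firmly nonexpansive.

**Lemma 2.** *Let $E:H\to H$ be $\frac1{13}$-Lipschitz with $E0=0$. For each $x\in H$ there is exactly one $u=V_Ex$ such that*

$$u\in\lambda B(x-u-Eu). \tag{2.5}$$

*The mapping $V_E$ is $\frac{13}{12}$-Lipschitz and has the same range as $\lambda B$. The mapping $S_E=I-\frac{12}{13}V_E$ is firmly nonexpansive, and*

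$$\|S_Ex-Jx\|\le\tfrac16\|x-Jx\|,\qquad\forall x\in H.$$

*Proof.* By (2.1), relation (2.5) means $u=(I-J)(x-Eu)$. The contraction principle gives a unique solution. If $u=V_Ex$ and $u'=V_Ex'$, monotonicity of $B$ gives

$$\langle u-u',x-x'\rangle\ge\|u-u'\|^2+\langle u-u',Eu-Eu'\rangle\ge\tfrac{12}{13}\|u-u'\|^2 .$$

Thus $\frac{12}{13}V_E$ and $S_E$ are firmly nonexpansive. If $u\in\lambda By$, then $u=V_E(y+u+Eu)$, so the ranges agree.

Finally, for $u=V_Ex$ we have $\|u-(x-Jx)\|\le\|Eu\|\le\frac1{13}\|u\|$. Hence $\|u\|\le\frac{13}{12}\|x-Jx\|$ and $\|S_Ex-Jx\|\le\frac2{13}\|u\|\le\frac16\|x-Jx\|$. □

We shall need to approximate an unknown point to within its distance from a given finite set. That distance may be arbitrarily small, or zero.

**Lemma 3.** *Let $U\subset H$ be nonempty with at most $n$ points. Suppose that $\Gamma:H\to H$ and $u^*\in H$ satisfy*

$$\|\Gamma w-u^*\|\le\tfrac16\|\Gamma w-w\|,\qquad\forall w\in H. \tag{2.6}$$

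*With at most $\lfloor\log_2n\rfloor+1$ evaluations of $\Gamma$, and without knowing $u^*$, one can find $w_0$ with $\|w_0-u^*\|\le\operatorname{dist}(u^*,U)$.*

*Proof.* Start with $W=U$ and repeat the following round until $W$ is empty. Among the closed balls centered in $W$ that contain more than half of $W$, take one of least radius $\rho$, with center $c$. Compute $\Gamma c$, put $d=\|\Gamma c-c\|$, and replace $W$ by

$$W'=\{v\in W:\|v-\Gamma c\|<d/3\}.$$

Suppose that $|W'|>|W|/2$. The diameter of $W'$ is less than $2d/3$, so $\rho<2d/3$. The chosen ball and $W'$ both contain a majority of $W$, so they share a point $v$. Then $d\le\|c-v\|+\|v-\Gamma c\|<d$, a contradiction. Hence $|W'|\le|W|/2$, and there are at most $\lfloor\log_2n\rfloor+1$ rounds.

Let $w_0$ be the point $\Gamma c$ from a round in which $d$ takes its least value $d_0$. Every $v\in U$ is discarded in some round. For that round, (2.6) gives

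$$\|v-u^*\|\ge\frac d3-\frac d6\ge\frac{d_0}6\ge\|w_0-u^*\|.\qquad\square$$

Given numbers $c_{ij}\ge0$ for $0\le i<j\le N$, and sequences $f,g$ indexed by $0,\dots,N$ with values in a Hilbert space, put

$$Q(f,g)=\sum_{i<j}c_{ij}\langle f_i-f_j,g_i-g_j\rangle,\qquad Q(f)=Q(f,f). \tag{2.7}$$

A *system of weights* $\pi$ consists of probability vectors $(\pi_{nj})_{0\le j<n}$ for $1\le n\le N$. We write $\hat f_n=\sum_{j<n}\pi_{nj}f_j$.

**Lemma 4.** *There are numbers $d_n\ge0$ and a system of weights, depending only on $(c_{ij})$, such that for all $f$,*

$$Q(f)=\sum_{n=1}^Nd_n\|f_n-\hat f_n\|^2. \tag{2.8}$$

*Proof.* Put $d_N=\sum_{j<N}c_{jN}$ and $\pi_{Nj}=c_{jN}/d_N$. If $d_N=0$, take any probability vector. Then

$$\sum_{j<N}c_{jN}\|f_N-f_j\|^2=d_N\|f_N-\hat f_N\|^2+d_N\sum_{i<j<N}\pi_{Ni}\pi_{Nj}\|f_i-f_j\|^2 .$$

Add $d_N\pi_{Ni}\pi_{Nj}$ to $c_{ij}$ for $i<j<N$, and use induction on $N$. □

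## 3. Convergence Analysis

### 3.1. Arbitrary algorithms

Calls $x_1,x_2,\ldots\in H$ arrive one at a time, and each may depend on the earlier answers. Put $E_0=0$, $U_0=\{0\}$ and $k_n=\lfloor\log_2n\rfloor+2$. At the $n$th call, let $\Gamma w$ be the second component of $\Theta(x_n-w-E_{n-1}w,\,w)$, and proceed as follows.

*Step 1.* Apply the search of Lemma 3 to $\Gamma$ and $U_{n-1}$, obtaining $w_0$.

*Step 2.* Compute $w_j=\Gamma w_{j-1}$ for $j=1,\dots,k_n$. Let $(y_n,u_n)$ be the last pair returned by $\Theta$, so that $u_n=w_{k_n}$.

*Step 3.* Return the answer $s_n=x_n-\frac{12}{13}u_n$, and set

$$\begin{cases} r_n=y_n+u_n+E_{n-1}u_n-x_n,\qquad \delta_n=\operatorname{dist}(u_n,U_{n-1}),\\ E_nv=E_{n-1}v-\max\{0,\,1-\|v-u_n\|/\delta_n\}\,r_n\qquad(v\in H),\\ U_n=U_{n-1}\cup\{u_n\}.\end{cases} \tag{3.1}$$

If $\delta_n=0$, we put $E_n=E_{n-1}$. Step 3 alters the mapping so that the approximate answer becomes exact, while leaving all earlier answers intact.

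**Theorem 1.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, and let $\lambda=1/(14L)$. The $n$th call uses at most $4\log_2n+6$ evaluations of $A$ and as many projections. For every finite or infinite sequence of calls, there is a firmly nonexpansive $S:H\to H$ such that:*

*(i) $s_n=Sx_n$ for every $n$;*

*(ii) $\|Sx-Jx\|\le\frac16\|x-Jx\|$ for all $x\in H$, and hence $Fix(S)=VI(C,A)$;*

*(iii) the range of $I-S$ is $\frac{12}{13}\lambda$ times the range of $B$.*

*Proof.* Steps 1 and 2 use $\Theta$ at most $2\lfloor\log_2n\rfloor+3$ times, which gives the count. Note that

$$\sum_{n\ge1}5^{-k_n}=\frac1{25}\sum_{j\ge0}\Big(\frac25\Big)^j=\frac1{15}<\frac1{13}. \tag{3.2}$$

We prove by induction that $E_n0=0$, that $E_n$ is Lipschitz with constant $\sum_{j\le n}5^{-k_j}$, and that

$$\|r_n\|\le5^{-k_n}\delta_n. \tag{3.3}$$

Write $E=E_{n-1}$, $x=x_n$, $k=k_n$ and $u^*=V_Ex$. For $w\in H$, let $(y,u)=\Theta(x-w-Ew,w)$ and $r=y+u+Eu-x$. By (2.4),

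$$\|r\|\le\|y+u-x+Ew\|+\|Eu-Ew\|\le\tfrac2{13}\|u-w\|. \tag{3.4}$$

Since $u\in\lambda By$, we have $u=V_E(x+r)$. Lemma 2 gives

$$\|u-u^*\|\le\tfrac{13}{12}\|r\|\le\tfrac16\|u-w\|.$$

Thus (2.6) holds. It follows that $\|\Gamma w-u^*\|\le\frac15\|w-u^*\|$.

Let $D=\operatorname{dist}(u^*,U_{n-1})$. By Lemma 3, $\|w_j-u^*\|\le5^{-j}D$ for $0\le j\le k$. Using (3.4) and $k\ge2$, we obtain

$$\|r_n\|\le\tfrac2{13}\big(5^{-k}+5^{1-k}\big)D=\tfrac{12}{13}5^{-k}D,\qquad \delta_n\ge(1-5^{-k})D\ge\tfrac{12}{13}D.$$

This proves (3.3). Consequently $E_n-E_{n-1}$ is $5^{-k_n}$-Lipschitz. It vanishes on $U_{n-1}$, which contains $0$, so the induction is complete.

The update also gives

$$y_n+u_n+E_nu_n=x_n. \tag{3.5}$$

This remains true when $\delta_n=0$, because then $r_n=0$ by (3.3).

We have $\|E_nv-E_{n-1}v\|\le5^{-k_n}\|v\|$. By (3.2), the mappings $E_n$ converge pointwise to a $\frac1{13}$-Lipschitz mapping $E_\infty$ with $E_\infty0=0$. For a finite sequence of calls, let $E_\infty$ be the last $E_n$. Every update after the $n$th vanishes at $u_n$, so $E_\infty u_n=E_nu_n$. Now (3.5) and $u_n\in\lambda By_n$ show that $u_n=V_{E_\infty}x_n$ for all $n$. By Lemma 2, $S=S_{E_\infty}$ has all the required properties. □

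**Corollary 1.** *Let $T:C\to C$ be pseudo-contractive and Lipschitz with constant $L-1$. Take any deterministic algorithm that accesses a self-mapping of $C$ only through its values. Answer its $n$th call by $P_Cs_n$, using $A=I-T$. The resulting run is exactly the run of the algorithm on a nonexpansive mapping $\tilde S:C\to C$ with $Fix(\tilde S)=Fix(T)$ and*

$$\frac{\|x-Tx\|}{20L}\le\|x-\tilde Sx\|\le\frac{\|x-Tx\|}{10L},\qquad\forall x\in C. \tag{3.6}$$

*Proof.* Let $\tilde S$ be the restriction of $P_CS$ to $C$. By (i) and induction on the calls, the two runs coincide. Since $Jx\in C$, (ii) gives $\|\tilde Sx-Jx\|\le\frac16\|x-Jx\|$. Proposition 1 gives

$$\|Jx-P_C(x-\lambda Ax)\|\le\tfrac1{14}\|x-Jx\|,$$

and $P_C(x-\lambda Ax)=x-\lambda(x-Tx)$. Therefore

$$\tfrac56\cdot\tfrac{14}{15}\,\lambda\|x-Tx\|\le\|x-\tilde Sx\|\le\tfrac76\cdot\tfrac{14}{13}\,\lambda\|x-Tx\|,$$

which implies (3.6). □

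Thus any conclusion that holds for all nonexpansive mappings with fixed point set $Fix(T)$ holds for this run. In particular, (1.2) needs no new proof. By (3.6), residual rates carry over, and so do hypotheses such as error bounds.

**Remark 1.** The mapping $\tilde S$ depends on the run. Corollary 1 therefore does not cover statements in expectation about randomized algorithms, or extra hypotheses such as linearity of $\tilde S$. The procedure stores all $u_j,r_j,\delta_j$, and only evaluations and projections are counted.

We next drop the Lipschitz assumption.

**Theorem 2.** *Let $A:C\to H$ be monotone, continuous and bounded on bounded sets, and let $\lambda>0$. There is a procedure using finitely many evaluations of $A$ and projections per call for which (i)–(iii) of Theorem 1 hold.*

*Proof.* Once a pair with $u_n\in\lambda By_n$ and (3.3) is found at each call, the rest of the preceding proof applies unchanged. So we only have to replace Steps 1 and 2.

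First we show that for $q\in H$ and $\eta>0$, finitely many steps produce a pair with

$$u\in\lambda By,\qquad\|y+u-q\|\le\eta. \tag{3.7}$$

Put $Kp=p+\lambda Ap-q$ and $p_1=P_Cq$, and iterate

$$p_{l+1}=P_C(p_l-t_lKp_l),\qquad t_l=\frac1{l\max\{1,\|Kp_l\|\}}.$$

For $p\in C$ we have $\langle Kp,p-Jq\rangle\ge\|p-Jq\|^2$. Hence $a_l=\|p_l-Jq\|^2$ satisfies

$$a_{l+1}\le a_l-2t_la_l+l^{-2}.$$

Thus $a_l$ converges and $\sum t_la_l<\infty$. The sequence $Kp_l$ is bounded, so $\sum t_l=\infty$, and therefore $p_l\to Jq$. For $(y,u)=\Theta(p_l,q-p_l)$, continuity gives $y\to Jq$ and $y+u-q=\lambda(Ay-Ap_l)\to0$. So (3.7) holds for large $l$, and it can be tested.

At the $n$th call, write $E=E_{n-1}$ and $u^*=V_Ex_n$. For each $v\in U_{n-1}$, test whether $p=x_n-v-Ev$ is the first component of $\Theta(p,v)$. This happens exactly when $v\in\lambda Bp$, that is, when $v=u^*$. In that case take $(y_n,u_n)=(p,v)$, for which $r_n=0$.

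Otherwise $u^*\notin U_{n-1}$. Starting with $w_0=0$, use (3.7) to find pairs with

$$w_j\in\lambda By_j',\qquad\|y_j'+w_j-(x_n-Ew_{j-1})\|\le2^{-j}.$$

By (2.1), $\|w_j-u^*\|\le\frac1{13}\|w_{j-1}-u^*\|+2^{-j}$. Hence $w_j\to u^*$ and $y_j'+w_j+Ew_j-x_n\to0$. Meanwhile $\operatorname{dist}(w_j,U_{n-1})$ tends to a positive limit. So some pair $(y_j',w_j)$ passes the test (3.3), and we stop there. □

The following consequences show how the theorems are used. The second needs no solution to exist, so it is out of reach of arguments based on distance to the solution set.

**Corollary 2.** *Let $A:C\to H$ be monotone and $T:C\to C$ pseudo-contractive, both continuous and bounded on bounded sets.*

*(a) Suppose that $F=Fix(T)\cap VI(C,A)\ne\emptyset$, and let $x_1=0$. Let $s_n$ be the answer of the procedure for $A$ to the call $x_n$. Let $s_n'$ be the answer of a second copy, for $I-T$, to the call $s_n$. Then $x_{n+1}=\frac n{n+1}s_n'$ converges strongly to $P_F(0)$.*

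*(b) If $x_{n+1}=s_n$ in the procedure for $A$, then $u_n/\lambda\in By_n$ converges strongly to the least-norm element of the closure of the range of $B$.*

*Proof.* In (a), $x_{n+1}=\frac n{n+1}S'Sx_n$ for firmly nonexpansive $S,S'$, and $Fix(S'S)=F$ by [2]. Wittmann's theorem [19] states that this iteration converges strongly to the fixed point nearest to $0$.

In (b), $x_{n+1}=Sx_n$. For firmly nonexpansive $S$, the differences $x_n-x_{n+1}$ converge strongly to the least-norm element of the closure of the range of $I-S$; see [1]. Now use (iii). □

### 3.2. Schemes with prescribed coefficients

**Definition 2.** A *linear scheme* is a finite program that starts from a vector $a$. It forms each new vector in one of three ways:

* as a linear combination of earlier vectors, with prescribed coefficients;
* by applying one of the auxiliary mappings $R_1,\dots,R_m$ to an earlier vector;
* by a *call*, which applies $S$ to an earlier vector.

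The calls have arguments $x_1,\dots,x_N$ and answers $s_1,\dots,s_N$.

A class $\mathcal D$ of tuples $(H,a,z,R_1,\dots,R_m)$ is *admissible* if two conditions hold. The mappings $R_j:H\to H$ have one Lipschitz constant throughout the class. The class is closed under orthogonal sums and under the dilations $a\mapsto ta$, $z\mapsto tz$, $R_j\mapsto tR_j(\cdot/t)$ for $t>0$.

An *estimate* is an inequality $\Phi\ge0$, where $\Phi$ is a fixed linear combination of inner products among $z$ and the vectors of the scheme. It is *valid* if it holds for every tuple in $\mathcal D$ and every nonexpansive $S:H\to H$ with $Sz=z$.

For example, $R_1$ may be the projection onto a closed convex set $C'$ and $R_2$ a $\sigma$-inverse strongly monotone mapping, with $\sigma$ fixed and $z\in VI(C',R_2)$. A typical estimate is $\|x_N-s_N\|^2\le\gamma^2\|a-z\|^2$.

Fix a system of weights. We give two rules that compute a pair $(y_n,u_n)$ and return

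$$s_n=x_n-u_n.$$

Put $h_j=x_j-y_j$ and $\mu_j=\|u_j\|$, with $h_0=u_0=0$.

*Rule I (two evaluations).* With $\lambda=1/L$, set

$$(y_n,u_n)=\Theta(x_n-\hat h_n,\hat u_n). \tag{3.8}$$

*Rule II (four evaluations).* With $\lambda=1/(100L)$, set

$$\begin{cases}(y',u')=\Theta(x_n-\hat h_n,\hat u_n),\\ \Delta'=\|u'-\hat u_n\|+\hat\mu_n-\|\hat u_n\|,\qquad t=\max\{0,\,1-3\Delta'/\hat\mu_n\},\\ (y_n,u_n)=\Theta(x_n-t\hat h_n,\,t\hat u_n),\end{cases} \tag{3.9}$$

where $t=0$ if $\hat\mu_n=0$.

**Theorem 3.** *Let a linear scheme and an estimate $\Phi\ge0$ valid on an admissible class $\mathcal D$ be given. There is a system of weights, depending only on these, with the following property.*

*Take any tuple in $\mathcal D$, any closed convex $C\subset H$, and any monotone $L$-Lipschitz $A:C\to H$ with $z\in VI(C,A)$. If all calls are answered by Rule I, or all by Rule II, then $\Phi\ge0$ and $x_n-s_n\in\lambda By_n$ for all $n$. Under Rule II we also have*

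$$\|s_n-Jx_n\|\le\tfrac1{32}\|x_n-Jx_n\|,\qquad 1\le n\le N. \tag{3.10}$$

So under Rule I a bound on $\|x_n-s_n\|$ bounds the true residual at $y_n$. Under Rule II it also bounds the residual $\|x_n-Jx_n\|$ at the iterate itself.

For the proof, call a run *free* if its data belong to $\mathcal D$ and its answers $s_n$ are arbitrary vectors. Let $G$ be the Gram matrix of $z$ and the vectors of the run, and put $x_0=s_0=z$.

**Lemma 5.** *If $\Phi\ge0$ is valid, then for each $\eta>0$ there is a form (2.7) such that every free run satisfies*

$$\Phi+\eta\operatorname{tr}G\ge Q(x)-Q(s). \tag{3.11}$$

*Proof.* By admissibility, the Gram matrices of free runs form a convex cone. Let $\mathcal K$ be the closure of its section $\operatorname{tr}G=1$. This set is compact and convex. Both $\Phi$ and

$$\ell_{ij}=\|x_i-x_j\|^2-\|s_i-s_j\|^2$$

are linear functions of $G$.

Suppose that $G\in\mathcal K$ and all $\ell_{ij}(G)\ge0$. We claim that $\Phi(G)\ge0$. For $0<\varepsilon<1$, choose a free run of trace one, with Gram matrix within $\varepsilon$ of $G$ and all $\ell_{ij}\ge-\varepsilon^2$. Let $b_1,\dots,b_N$ be an orthonormal basis of $\mathbb R^N$. The assignment

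$$(z,0)\mapsto z,\qquad(x_n,\varepsilon b_n)\mapsto s_n$$

is nonexpansive from a subset of $H\oplus\mathbb R^N$ to $H$. By Kirszbraun's theorem it has a nonexpansive extension to the whole space. Restricting to $H\times\{0\}$ gives a nonexpansive $S$ with $Sz=z$ and $\|Sx_n-s_n\|\le\varepsilon$.

By induction along the scheme, the run with $S$ differs from the free run by $O(\varepsilon)$. The constant depends only on the scheme and the Lipschitz constant of $\mathcal D$. Validity gives $\Phi(G)\ge-O(\varepsilon)$, and the claim follows.

Hence the compact convex set $\{((\ell_{ij}(G)),\Phi(G)+\eta):G\in\mathcal K\}$ misses the closed cone of vectors whose last coordinate is nonpositive and whose other coordinates are nonnegative. Strict separation yields $c_*,c_{ij}\ge0$ with

$$c_*(\Phi+\eta)-\sum_{i<j}c_{ij}\ell_{ij}>0\quad\text{on }\mathcal K.$$

By compactness we may increase $c_*$ slightly, and so assume $c_*>0$. Dividing by $c_*$ and using homogeneity gives (3.11). □

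*Proof of Theorem 3.* The inclusion $x_n-s_n\in\lambda By_n$ is Lemma 1. Fix a form $Q$ and take the weights of Lemma 4. We first show that both rules give

$$Q(x)-Q(s)\ge0. \tag{3.12}$$

Put $y_0=z$ and $e_j=h_j-u_j$. Then $u_j\in\lambda By_j$ for $0\le j\le N$, so monotonicity and (2.7) give $Q(u,y)\ge0$. Since $x=y+h$ and $s=x-u$,

$$Q(x)-Q(s)\ge2Q(u,h)-Q(u)=Q(h)-Q(e)=Q(u)+2Q(u,e). \tag{3.13}$$

*Case 1: Rule I.* Inequality (2.3) reads $\|e_n-\hat e_n\|\le\|h_n-\hat h_n\|$. By (2.8), $Q(e)\le Q(h)$. Now (3.13) gives (3.12).

*Case 2: Rule II.* Put $\varepsilon=1/99$. We prove by induction, for any system of weights, that

$$\|e_n\|\le3\varepsilon\mu_n. \tag{3.14}$$

This holds for $n=0$. At step $n$, omit the index $n$ and put

$$e'=x-y'-u',\qquad\Delta=\|u-\hat u\|+\hat\mu-\|\hat u\|.$$

We have $\|\hat u\|\le\hat\mu$, and $\|\hat e\|\le3\varepsilon\hat\mu$ by the induction hypothesis. Also $(1-t)\hat\mu\le3\Delta'$, with equality if $t>0$. From (2.4),

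$$\|e'-\hat e\|\le\varepsilon\Delta',\qquad\|e-t\hat e\|\le\varepsilon\|u-t\hat u\|\le\varepsilon(\Delta+3\Delta'). \tag{3.15}$$

Hence $\|e-\hat e\|\le\varepsilon(\Delta+12\Delta')$. By (2.1), $u=(I-J)(x-e)$ and $u'=(I-J)(x-e')$. Therefore

$$|\Delta-\Delta'|\le\|u-u'\|\le\|e-e'\|\le\varepsilon(\Delta+13\Delta').$$

It follows that $\Delta\le\frac54\Delta'$ and $\Delta'\le\frac54\Delta$.

If $t=0$, then (3.15) gives $\|e\|\le\varepsilon\|u\|$. If $t>0$, it gives

$$\|e\|\le3\varepsilon(\hat\mu-3\Delta')+\varepsilon(\Delta+3\Delta')\le3\varepsilon(\hat\mu-\Delta)\le3\varepsilon\|u\|.$$

This proves (3.14). Since $\|s_n-Jx_n\|\le\|e_n\|\le\|u_n\|/33$ and $\|u_n\|\le\|x_n-Jx_n\|+\|s_n-Jx_n\|$, we obtain (3.10).

The same inequalities give

$$\|e_n-\hat e_n\|\le16\varepsilon\Delta\le16\varepsilon\big(2\|u_n-\hat u_n\|+|\mu_n-\hat\mu_n|\big).$$

By (2.7), $Q(\mu)\le Q(u)$. Hence (2.8) and Minkowski's inequality yield

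$$Q(e)^{1/2}\le48\varepsilon\,Q(u)^{1/2}\le\tfrac12Q(u)^{1/2}.$$

Thus $Q(u)+2Q(u,e)\ge0$, and (3.12) follows from (3.13).

Finally, for each $\eta>0$ take the form of Lemma 5 and its weights $\pi^\eta$. A run produced by either rule is a free run. With the weights $\pi^\eta$, it therefore satisfies $\Phi\ge-\eta\operatorname{tr}G$.

The systems of weights form a compact set, so $\pi^\eta\to\pi$ along some sequence $\eta\to0$. The limit does not depend on the tuple, on $C$ or on $A$. For fixed data, the run depends continuously on the weights. For Rule II this is also true at $\hat\mu_n=0$, because $\|\hat u_n\|\le\hat\mu_n$ and $\|\hat h_n\|\le(1+3\varepsilon)\hat\mu_n$. Hence $\Phi\ge0$ for the weights $\pi$. This completes the proof. □

If a proof of the estimate is known in the form (3.11) with $\eta=0$, then Lemma 4 gives the weights explicitly.

**Corollary 3.** *Suppose that a linear scheme with $N$ calls and no auxiliary mappings guarantees $\|x_N-Sx_N\|\le\gamma\|a-z\|$ for every nonexpansive $S$ on every Hilbert space and every $z\in Fix(S)$. Let $A:C\to H$ be monotone and $L$-Lipschitz with $VI(C,A)\neq\emptyset$. Then Rule I, with $2N$ evaluations of $A$, produces $y_N\in C$ such that*

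$$\operatorname{dist}(0,Ay_N+N_Cy_N)\le\gamma L\operatorname{dist}(a,VI(C,A)).$$

The least possible value of $\gamma$ is $2/N$, and many schemes attain it [21, 22]. Each of them thus has a counterpart for constrained variational inequalities with the bound $2L\operatorname{dist}(a,VI(C,A))/N$.

**Remark 2.** One evaluation cannot replace the two in Rule I. Take $N=1$, $C=H=\mathbb C$, and the estimate $\|s_1-z\|^2\le\|x_1-z\|^2$. If $y$ is chosen before any evaluation and $z\ne y$, then $s_1=x_1-\lambda Ay$ violates the estimate for one of the monotone mappings $Av=\pm i(v-z)$.

## 4. Numerical example

We apply Rule I to Halpern's scheme

$$x_1=a,\qquad x_{n+1}=\frac{a+ns_n}{n+1}.$$

Put $u_n=x_n-s_n$ and $\Psi_n=n(n-1)\|u_n\|^2+2n\langle u_n,x_n-a\rangle$. Then $\Psi_1=0$, and expansion gives $n(n+1)\ell_{n,n+1}=\Psi_n-\Psi_{n+1}$. Take $c_{n-1,n}=n(n-1)$ for $2\le n\le N$, $c_{0N}=N$, and all other $c_{ij}=0$. Then

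$$Q(x)-Q(s)=2N\langle u_N,a-z\rangle-N^2\|u_N\|^2 .$$

Nonnegativity of this quantity gives the bound $\|u_N\|\le2\|a-z\|/N$ of [12].

Lemma 4 yields $\pi_{n0}=1/n$ and, for $n\ge2$, $\pi_{n,n-1}=1-1/n$. These weights do not depend on $N$. For $C=H$, Rule I becomes

$$\begin{cases}p_n=\dfrac an+\dfrac{n-1}n\Big(y_{n-1}-\dfrac1LAy_{n-1}\Big),\\[2mm] y_n=\dfrac an+\dfrac{n-1}n\,y_{n-1}-\dfrac1LAp_n,\qquad n\ge1.\end{cases} \tag{4.1}$$

This is the fast extra-gradient method of Lee and Kim [11], and (3.12) gives their bound $\|Ay_n\|\le2L\|a-z\|/n$.

Now let $H=C=\mathbb C$, regarded as a real plane, and let $Tx=(1-i)x$. This mapping is pseudo-contractive, and $Fix(T)=\{0\}$. Here $Ax=ix$ and $L=1$. Take $a=1$. Halpern's scheme applied directly to $T$ gives

$$|x_n-Tx_n|=\frac{|1-(1-i)^n|}{n}\to\infty.$$

In contrast, (4.1) reduces to $ny_n=1-i-i(n-1)y_{n-1}$, so that

$$|y_n-Ty_n|=\frac{|1-i^n|}{n}.$$

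| $n$ | 1 | 2 | 3 | 4 | 10 | 30 |
|---|---|---|---|---|---|---|
| Halpern's scheme on $T$ | 1.000 | 1.118 | 1.202 | 1.250 | 3.202 | 1092.3 |
| Halpern's scheme with Rule I | 1.414 | 1.000 | 0.471 | 0 | 0.200 | 0.067 |
| Bound $2/n$ | 2.000 | 1.000 | 0.667 | 0.500 | 0.200 | 0.067 |

Table 1: Residuals for $Tx=(1-i)x$. The transferred bound is attained whenever $n\equiv2\pmod4$.
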